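# On the Exact Range of Closed Range Criteria for Metric Pseudo-Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gfrerer characterized metric pseudo-regularity of order $\gamma$ by a kernel condition on a pseudo-coderivative together with compactness assumptions. He conjectured that, for the sum of a smooth mapping and a generalized polyhedral multifunction, compactness can be traded for closedness of the ranges of suitable linear operators. We determine the orders for which this is true when the operators are finite block matrices of derivatives. For $C^3$ data it is true for all orders below $3$ in directions $(u,v)$ with $u\neq0$, and for all orders below $2$ if $u=0$. For every remaining order it fails for a quadratic mapping between Hilbert spaces. At order $3$ it fails even if adjoints and Hessians of Lagrangians are admitted as blocks. The same threshold appears for quadratic equations in finite dimensions: directional pseudo-regularity is a rank condition below order $3$, and detecting its failure is $\exists\mathbb R$-hard from order $3$ on.

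**Key words.** Metric pseudo-regularity, pseudo-coderivative, closed range, sequential normal compactness

**AMS subject classification.** 49J53, 47A05, 90C48, 90C60

## 1 Introduction

Let $M=(M_1,\dots,M_s):X\rightrightarrows Y=Y_1\times\dots\times Y_s$ be a multifunction between Banach spaces, let $(\bar x,\bar y)\in\operatorname{gph}M$ and let $\gamma\in[1,\infty)^s$. For a direction $w$ put
$$V_{\varepsilon,\delta}(w):=\{z\mid \|z\|\le\varepsilon,\ \big\|\|w\|z-\|z\|w\big\|\le\delta\|z\|\|w\|\}.$$
Following Gfrerer [6], $M$ is *metrically pseudo-regular of order $\gamma$ in direction $(u,v)$* if, for some $\varepsilon,\delta,\kappa>0$,
$$\mathrm d(x,M^{-1}(y))\le\kappa\sum_{i=1}^s\|x-\bar x\|^{1-\gamma_i}\,\mathrm d(y_i,M_i(x))\tag{1}$$
whenever $(x,y)\in(\bar x,\bar y)+V_{\varepsilon,\delta}(u,v)$, $x\ne\bar x$ and $\mathrm d(y_i,M_i(x))\le\delta\|x-\bar x\|^{\gamma_i}$ for all $i$. It is *metrically pseudo-subregular of order $\gamma$ in direction $u$* if (1) holds for $y=\bar y$ and all $x\in\bar x+V_{\varepsilon,\delta}(u)$, $x\neq\bar x$. These properties extend 2-regularity [2] and yield optimality conditions for degenerate programs.

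The analogue of Mordukhovich's criterion [11, Theorem 4.18] is [6, Corollary 2]. It states that pseudo-regularity is equivalent to the triviality of the kernel of a pseudo-coderivative together with partial sequential normal compactness of order $\gamma$. Among its assumptions is that bounded sequences in $Y^*$ have weak\* convergent subsequences. In [6, Remark 3] Gfrerer conjectured that both compactness requirements can be replaced by closed range assumptions when $M=F+S$ with $F$ smooth and $S$ generalized polyhedral. The conjecture is supported by his results for order $1$ in [5] and for order $(1,2)$ in [6, Theorem 2], which are the closest earlier work.

The conjecture does not name the operators. Some restriction is needed, because pseudo-regularity itself can be encoded in a direct sum of infinitely many operators. The operators used in [6] are finite block matrices of derivatives. For our counterexamples we therefore admit *all* finite block matrices of derivatives, of any order, at any points and in any directions (Definition 1). We prove the following.

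1. For $C^3$ data in arbitrary Banach spaces the conjecture holds if $u\ne0$ and $\max_i\gamma_i<3$, or if $u=0$ and $\max_i\gamma_i<2$. The operators of [6] suffice (Theorem 1).
2. It fails at order $3$ in a nonzero direction, even if the blocks may also be adjoints of derivatives and Hessians of Lagrangians (Theorem 2).
3. For block matrices of derivatives it fails at every order $\gamma\ge3$ in a nonzero direction, and at every order $\gamma\ge2$ in direction $(0,0)$. The examples are not even pseudo-subregular of any order (Theorem 3).
4. For quadratic equations in finite dimensions, the linear multiplier test of [6, Theorem 2] has no polynomial time extension to any order $\gamma\ge 3$ unless $\mathrm P=\exists\mathbb R$ (Theorem 4).

Later work on higher orders includes the finite-dimensional theory of pseudo-coderivatives of Benko and Mehlitz [3] and the sufficient conditions for semiregularity of Roubal [13]. We know of no earlier treatment of the conjecture beyond order $(1,2)$.

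Our examples use two ideas from operator theory. The first is the existence of non-nilpotent quasinilpotent operators all of whose powers have closed range, due to Apostol [1] and developed by Burlando [4]. We need a version for a commuting pair and prove it in full. The second is the Jordan–Wigner representation of the anticommutation relations [9].

Section 2 contains preliminaries and section 3 the positive result. Section 4 introduces the quadratic mappings behind the counterexamples of sections 5 and 6. Section 7 treats finite dimensions. Numbered statements of [6] refer to the report version.

## 2 Preliminaries

We consider $M_i=F_i+S_i$, where $F=(F_1,\dots,F_s)$ is continuously differentiable near $\bar x$ and each $S_i$ is generalized polyhedral. Then the graph of $S=(S_1,\dots,S_s)$ is a finite union of sets $P_j$, each cut out by finitely many continuous linear inequalities from a translate of a closed subspace $L_j\subset X\times Y$. We write $\hat N_\varepsilon$ for the set of $\varepsilon$-normals and $\hat N=\hat N_0$. By [11, Theorem 1.62],
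$$(x^*,-\eta)\in\hat N((x,F(x)+p);\operatorname{gph}M)\iff(x^*-\nabla F(x)^*\eta,-\eta)\in\hat N((x,p);\operatorname{gph}S).\tag{2}$$

Fix $(u,v)$. A *critical sequence* consists of points $(x_k,y_k)=(\bar x,\bar y)+t_k(u_k,v_k)$ and normals $(x_k^*,-\eta_k)\in\hat N_{\varepsilon_k}((x_k,y_k);\operatorname{gph}M)$ such that
$$t_k\downarrow0,\quad\|(u_k,v_k)\|=1,\quad u_k\ne0,\quad\|(u,v)\|(u_k,v_k)\to(u,v),\quad\varepsilon_k\to0,\quad x_k^*\to0.$$
Its *$\gamma$-multipliers* are $y_k^*:=(\|x_k-\bar x\|^{\gamma_i-1}\eta_{ki})_{i=1}^s$. The kernel of the pseudo-coderivative of [6, Definition 2],
$$K_\gamma:=\ker\tilde D^*_{M,\gamma}M((\bar x,\bar y);(u,v)),$$
is the set of weak\* limits of $\gamma$-multipliers of critical sequences. We use [6, Theorem 1 and Remark 1] in the following form.

**(G1)** $M$ fails to be pseudo-regular of order $\gamma$ in direction $(u,v)$ if and only if some critical sequence has $\gamma$-multipliers of norm one. In that case one can take $\varepsilon_k=0$.

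**Definition 1.** *Let $F:X\to Y$ be of class $C^\infty$. Let $\mathscr D(F)$ be the linear span of the operators*
$$X\ni h\mapsto\nabla^jF(x)(w_1,\dots,w_{j-1},h)\in Y\qquad(j\ge1),$$
*and let $\mathscr H(F)$ be the linear span of the operators*
$$X\ni h\mapsto\langle y^*,\nabla^jF(x)(w_1,\dots,w_{j-2},h,\cdot)\rangle\in X^*\qquad(j\ge2),$$
*where $x,w_l\in X$ and $y^*\in Y^*$ are arbitrary.*

1. *$F$ has property* (CR) *if every operator between finite products of copies of $X$ and $Y$, whose entries are zero, multiples of identities or elements of $\mathscr D(F)$, has closed range.*
2. *$F$ has property* (CR$^+$) *if this remains true when copies of $X^*$ and $Y^*$ are admitted as factors, and elements of $\mathscr H(F)$ and adjoints of elements of $\mathscr D(F)$ are admitted as entries.*

For $s=1$ and $S\equiv\{0\}$, property (CR) implies the closed range assumptions of [6, Theorem 2]. It also covers the block Toeplitz operators of every length obtained by expanding $\nabla F$ along a smooth curve.

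We use some standard facts [12]. Closedness of the range is preserved under taking adjoints and under finite rank perturbations. An operator is *upper semi-Fredholm* if it has closed range and finite-dimensional kernel. Such an operator maps closed subspaces onto closed subspaces. An operator between Hilbert spaces is upper semi-Fredholm if and only if it maps no weakly null sequence of unit vectors to a norm null sequence.

All our examples have $s=1$, $S\equiv\{0\}$ and $(\bar x,\bar y)=(0,0)$. We write $x_k\to_u0$ if $0\ne x_k\to0$ and $\|u\|x_k/\|x_k\|\to u$.

**Lemma 1.** *Let $X,Y$ be Hilbert spaces and let $F:X\to Y$ be $C^1$ with $F(0)=0$ and $\nabla F(0)u=0$. Take the direction $(u,0)$ and consider the condition*
$$x_k\to_u0,\qquad\|x_k\|^{1-\gamma}\,\nabla F(x_k)^*y_k\to0.\tag{3}$$

1. *$F$ is pseudo-regular of order $\gamma$ if and only if* (3) *cannot hold with unit vectors $y_k$.*
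2. *$K_\gamma$ consists of the weak limits of sequences $(y_k)$ for which* (3) *holds with some $(x_k)$.*
3. *If* (3) *holds with unit vectors $y_k$, $F(x_k)=0$ and $\nabla F(x_k)^*$ injective, then $F$ is not pseudo-subregular of order $\gamma$ in direction $u$.*

*Proof.* The pair $(\nabla F(x)^*\eta,-\eta)$ is a regular normal to the graph at $(x,F(x))$. Conversely, an $\varepsilon$-normal $(x^*,-\eta)$ satisfies $\|x^*-\nabla F(x)^*\eta\|\le\varepsilon(1+\|\nabla F(x)\|)$. Together with (G1) this gives the first two assertions.

Suppose in the third that $F$ is pseudo-subregular with constant $\kappa$. Fix a large $k$ and put $D:=\nabla F(x_k)$ and $\kappa_k:=2\kappa\|x_k\|^{1-\gamma}$. Then $\mathrm d(x,F^{-1}(0))\le\kappa_k\|F(x)\|$ near $x_k$. Given $h\in X$, there are thus zeros $x_k+\tau h_\tau$ of $F$ with $\limsup_{\tau\downarrow0}\|h_\tau-h\|\le\kappa_k\|Dh\|$. Since $Dh_\tau\to0$, passing to a weak cluster point gives $\mathrm d(h,\ker D)\le\kappa_k\|Dh\|$. So the range of $D$ is closed. It is also dense, hence $D$ is onto and $1\le\kappa_k\|D^*y_k\|$. This contradicts (3). □

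## 3 The kernel criterion for small orders

Put $\bar p:=\bar y-F(\bar x)$ and $d:=(u,v-\nabla F(\bar x)u)$. Let $\mathscr I$ be the family of nonempty sets $\mathscr P$ such that, for some $\tau_k\downarrow0$ and $d_k\to d$, we have $\mathscr P=\{j\mid(\bar x,\bar p)+\tau_kd_k\in P_j\}$ for all $k$.

Split $Y=Y_I\times Y_{II}$ as follows. If $u\ne0$, then $Y_{II}$ collects the factors with $\gamma_i\ge2$. If $u=0$, then $Y_{II}=Y$. For $y^*\in Y_{II}^*\subset Y^*$, $z^*\in Y^*$ and $l,l'\in\prod_{j\in\mathscr P}L_j^\perp$, the operators of [6, section 5] are
$$\check A^*_{\mathscr P}(y^*,l):=\big((\nabla F(\bar x)^*y^*,y^*)+l_j\big)_{j\in\mathscr P}$$
and, for $u\neq0$,
$$\hat A^*_{\mathscr P}(y^*,l,z^*,l'):=\Big(\check A^*_{\mathscr P}(y^*,l),\ \big((\nabla F(\bar x)^*z^*+(\nabla^2F(\bar x)\tfrac u{\|u\|})^*y^*,z^*)+l'_j\big)_{j\in\mathscr P}\Big).$$
The next statement is [6, Theorem 2(1)], in the form derived in its proof around formula (22).

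**(G2)** Let $F$ be $C^2$, let $u\ne0$ and let $\check A^*_{\mathscr P},\hat A^*_{\mathscr P}$ have closed range for all $\mathscr P\in\mathscr I$. Suppose that $M$ is not pseudo-regular in direction $(u,v)$ of order $1$ on $Y_I$ and $2$ on $Y_{II}$. Then there are $\bar y^*\in Y_{II}^*$ and $\bar z^*\in Y^*$ with $(\bar z_I^*,\bar y^*)\ne0$, a number $\alpha_1>0$ and sequences $\tau_k\downarrow0$, $d_k\to d$ such that, for all $k$ and $0<\alpha<\alpha_1$,
$$-\Big(\nabla F(\bar x)^*(\bar y^*+\alpha\bar z^*)+\alpha(\nabla^2F(\bar x)\tfrac u{\|u\|})^*\bar y^*,\ \bar y^*+\alpha\bar z^*\Big)\in\hat N((\bar x,\bar p)+\tau_kd_k;\operatorname{gph}S).\tag{4}$$

**Theorem 1.** *Let $M=F+S$ act between arbitrary Banach spaces, with $F$ of class $C^3$ near $\bar x$ and $S_1,\dots,S_s$ generalized polyhedral. Assume that either*

1. *$u\ne0$, $\max_i\gamma_i<3$, and $\check A^*_{\mathscr P}$ and $\hat A^*_{\mathscr P}$ have closed range for all $\mathscr P\in\mathscr I$, or*
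2. *$u=0$, $\max_i\gamma_i<2$, and $\check A^*_{\mathscr P}$ has closed range for all $\mathscr P\in\mathscr I$.*

*Then the following are equivalent:*

(a) *$M$ is pseudo-regular of order $\gamma$ in direction $(u,v)$.*

(b) $K_\gamma=\{0\}$.

(c) *$M$ is pseudo-regular of order $(\lfloor\gamma_1\rfloor,\dots,\lfloor\gamma_s\rfloor)$ in direction $(u,v)$.*

*Proof.* A critical sequence whose multipliers stay away from zero in norm can be rescaled so that they have norm one. Hence (G1) gives (c)⇒(a)⇒(b). Assuming that (c) fails, we construct a critical sequence whose $\gamma$-multipliers converge in norm to a nonzero limit.

*Case 1.* Take the objects provided by (G2). We first move the points in (4) onto a parabola. Near each of its points, a finite union of convex generalized polyhedral sets agrees with a translate of its contingent cone, and that cone is again such a union. Let $\mathscr C$ be the contingent cone to $\operatorname{gph}S$ at $(\bar x,\bar p)$, and let $\mathscr C'$ be the contingent cone to $\mathscr C$ at $d$. Fix a large $k$ and put $e:=d_k-d$. For small $t>0$ the normal cone in (4) equals
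$$\hat N(d+e;\mathscr C)=\hat N(e;\mathscr C')=\hat N(te;\mathscr C')=\hat N(d+te;\mathscr C)=\hat N((x_t,p_t);\operatorname{gph}S),$$
where $(x_t,p_t):=(\bar x,\bar p)+td+t^2e$. Note that $(x_t,F(x_t)+p_t)=(\bar x,\bar y)+t(u,v)+O(t^2)$.

Choose $\alpha=t\|u\|$ and put $\eta_t:=\bar y^*+t\|u\|\bar z^*$. By (2), $(x_t^*,-\eta_t)$ is a regular normal to $\operatorname{gph}M$ at this point, where
$$x_t^*=(\nabla F(x_t)-\nabla F(\bar x))^*\eta_t-t(\nabla^2F(\bar x)u)^*\bar y^*=O(t^2).$$
Each component $\|x_t-\bar x\|^{\gamma_i-1}\eta_{ti}$ either vanishes identically or has the form $t^{\beta_i}(c_i+o(1))$ with $c_i\ne0$. Here $\beta_i=\gamma_i-1$ if $\bar y_i^*\ne0$, and $\beta_i=\gamma_i$ if $\bar y_i^*=0\ne\bar z_i^*$. Since $(\bar z_I^*,\bar y^*)\ne0$, the least of these exponents satisfies $\beta<2$. After dividing the normals by $t^\beta$, the first component still tends to zero, while the $\gamma$-multipliers converge to a nonzero functional. Thus $K_\gamma\ne\{0\}$.

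*Case 2.* By (G1) there is a critical sequence with $\varepsilon_k=0$ and $\|\eta_k\|=1$. Put $p_k:=y_k-F(x_k)$. Along a subsequence, the set $\mathscr P$ of indices $j$ with $(x_k,p_k)\in P_j$ is constant, and so are the families $(a_{jm})_m$ of active inequalities. Then $\mathscr P\in\mathscr I$ and
$$\hat N((x_k,p_k);\operatorname{gph}S)=\mathscr N:=\bigcap_{j\in\mathscr P}\big(L_j^\perp+\operatorname{cone}\{a_{jm}\}_m\big).$$
The operator
$$\Lambda(\eta,l,\lambda):=\check A^*_{\mathscr P}(\eta,l)+\Big(\sum_m\lambda_{jm}a_{jm}\Big)_{j\in\mathscr P}$$
has closed range. By (2), $\Lambda(\eta_k,l_k,\lambda_k)\to0$ for suitable $l_k$ and $\lambda_k\ge0$. Hoffman's lemma for operators with closed range [8, Theorem 3] bounds the distance from such a point to $\{\Lambda=0,\ \lambda\ge0\}$ by a constant multiple of $\|\Lambda(\eta_k,l_k,\lambda_k)\|$. Hence there is $\eta\ne0$ with $-(\nabla F(\bar x)^*\eta,\eta)\in\mathscr N$.

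By (2), $((\nabla F(x_k)-\nabla F(\bar x))^*\eta,-\eta)$ is a regular normal to $\operatorname{gph}M$ at $(x_k,y_k)$. Its first component is $O(\|x_k-\bar x\|)$. Dividing by $\|x_k-\bar x\|^\beta$, where $\beta:=\min\{\gamma_i-1\mid\eta_i\ne0\}<1$, we again obtain $K_\gamma\neq\{0\}$. □

## 4 A class of quadratic mappings

Let $E,H,Z$ be real Hilbert spaces. Let $B(\xi):H\to Z$ and $C(\xi):H\to H$ be bounded operators that depend linearly and continuously on $\xi\in E$. Put
$$\sigma(\xi,y):=\|B(\xi)y\|+\|y-C(\xi)y\|,\qquad\rho(y):=\inf_{\xi\in E}\sigma(\xi,y).$$
Define $F:\mathbb R\times E\times Z\times H\times H\to H\times H$ and the direction $u$ by
$$F(t,\xi,\zeta,z,z'):=\big(B(\xi)^*\zeta-C(\xi)^*z+tz',\ z'-tz\big),\qquad u:=(1,0,0,0,0).\tag{5}$$
This is a polynomial mapping of degree two with $F(0)=0$ and $\nabla F(0)u=0$.

**Lemma 2.** *For the mapping* (5) *and the direction $(u,0)$ the following hold.*

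1. *If $\inf_{\|y\|=1}\rho(y)>0$, then $F$ is pseudo-regular of order $3$.*
2. *Suppose that $y_k\rightharpoonup y$ and $\rho(y_k)\to0$ imply $y=0$. Then $K_\gamma=\{0\}$ for all $\gamma\ge3$, and $\nabla F(x)^*$ is injective whenever $0<t\le1$.*
3. *Every point $x=(t,t^2\xi,0,0,0)$ is a zero of $F$, and $\|\nabla F(x)^*(y,-ty)\|\le t^2\sigma(\xi,y)$.*

*Proof.* Let $g:=\nabla F(t,\xi,\zeta,z,z')^*(y,y')$. Its last three components are
$$g_\zeta=B(\xi)y,\qquad g_z=-C(\xi)y-ty',\qquad g_{z'}=ty+y'.$$
Its first two components vanish if $\zeta=z=z'=0$. This proves the third assertion. Since $g_z+tg_{z'}=t^2y-C(\xi)y$, for $0<t\le1$ we have
$$t^2\rho(y)\le t^2\sigma(t^{-2}\xi,y)\le3\|g\|,\qquad\|y'\|\le t\|y\|+\|g\|.$$
If $x_k\to_u0$, then the first coordinates satisfy $t_k/\|x_k\|\to1$. The first two assertions now follow from Lemma 1. □

## 5 A counterexample of order three

**Theorem 2.** *There are a quadratic mapping $F$ between separable Hilbert spaces and a direction $(u,0)$ with $u\ne0$ such that $F$ has property* (CR$^+$) *and $K_3=\{0\}$, but $F$ is neither pseudo-regular of order $3$ in direction $(u,0)$ nor pseudo-subregular of order $3$ in direction $u$.*

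We construct two commuting operators. On the $m$th summand of the space, the second is a slightly rotated multiple of the $m$th power of the first. The rotation makes each summand regular, but not uniformly in $m$. No fixed block matrix detects this, because the relation between the two operators has unbounded degree.

Define finite-dimensional complex Hilbert spaces $H_m$ and operators $N_m,\Pi_m$ on them by $H_0:=\mathbb C$, $N_0:=0$, $\Pi_0:=1$ and
$$H_{m+1}:=H_m\oplus H_m,\qquad N_{m+1}(y,y'):=(y',\tfrac12N_my'),\qquad\Pi_{m+1}(y,y'):=(\Pi_my',0).$$
Then $\|N_m\|\le2$ and $\Pi_m$ is a nonzero partial isometry. For $k\ge1$,
$$N_{m+1}^k(y,y')=2^{1-k}(N_m^{k-1}y',\tfrac12N_m^ky').\tag{6}$$
By induction this gives
$$N_m^{m+1}=0,\qquad\Pi_m=\lambda_mN_m^m,\qquad\lambda_m:=2^{m(m-1)/2}.\tag{7}$$
For a sequence $\omega=(\omega_m)_{m\ge1}$ of complex numbers of modulus one, put
$$H:=\bigoplus_{m\ge1}H_m,\qquad N:=\bigoplus_{m\ge1}N_m,\qquad A_\omega:=\bigoplus_{m\ge1}\omega_m\Pi_m.$$
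By (7), $A_\omega$ is a partial isometry with
$$NA_\omega=A_\omega N=A_\omega^2=0.\tag{8}$$

**Lemma 3.** *For every $\omega$, every finite matrix of real polynomials in $N$ and $A_\omega$ has closed range.*

*Proof.* The recursion identifies $H$ with $H_1\oplus(H\oplus H)$. Let $\pi(y,y'):=y'$ and $Gy:=(y,\frac12Ny)$. Then $\pi$ is surjective and $G$ is bounded below. With $\omega'_m:=\omega_{m+1}$, formulas (6) and (8) give
$$N^k=N_1^k\oplus2^{1-k}GN^{k-1}\pi\quad(k\ge1),\qquad A_\omega=\omega_1\Pi_1\oplus GA_{\omega'}\pi.\tag{9}$$
Since $\pi G=\frac12N$, the spectral radius satisfies $r(N)=r(G\pi)=r(\pi G)=\frac12r(N)$. Thus $r(N)=0$.

Consequently $f(N)$ is defined for every $f$ in the ring $\mathscr O$ of real rational functions without a pole at zero. By (8), $f(N)A_\omega=A_\omega f(N)=f(0)A_\omega$. Also by (8), the given matrix is the sum of a polynomial matrix in $N$ and a real matrix tensored with $A_\omega$. We apply the Smith normal form over the discrete valuation ring $\mathscr O$. After multiplication by invertible operators on both sides, it suffices to treat
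$$T=\Delta+\Gamma\otimes A_\omega.$$
Here $\Gamma$ is a real matrix, $\Delta_{ii}=N^{k_i}$ with $k_i\ge0$ for $i\le r$, and all other entries of $\Delta$ vanish.

We use induction on $\sum_{i\le r}(k_i+1)$, simultaneously for all matrix sizes, all $\Gamma$ and all $\omega$. If $r=0$, then $T=\Gamma\otimes A_\omega$ has closed range because $A_\omega$ does.

Suppose that some $k_i=0$. The entry $I+\Gamma_{ii}A_\omega$ is invertible, and the other entries in its row and column are multiples of $A_\omega$. Eliminating them leaves the rest of $T$ unchanged, since $A_\omega^2=0$. We delete this row and column and apply the induction hypothesis.

Suppose finally that $r\geq1$ and all $k_i\ge1$. By (9), $T$ is the direct sum of a finite-dimensional operator and $GT'\pi$, where $G$ and $\pi$ act componentwise and
$$T'=\Delta'+\Gamma\otimes A_{\omega'},\qquad\Delta'_{ii}=2^{1-k_i}N^{k_i-1}\quad(i\le r).$$
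After its rows are rescaled, $T'$ is covered by the induction hypothesis. Since $\pi$ is surjective and $G$ is bounded below, $GT'\pi$ has closed range. □

*Proof of Theorem 2.* Take $\omega_m:=e^{\mathrm i/m}$ and $A:=A_\omega$, and regard $H$ as a real Hilbert space. In (5) choose
$$E:=\mathbb R^2,\qquad Z:=H,\qquad B(p,q):=qI-pN,\qquad C(p,q):=pA.$$

We first verify (CR$^+$). Every quadratic term of $F$ is the product of one of the scalars $t,p,q$ with a linear function of $(\zeta,z,z')$. Hence all elements of $\mathscr H(F)$ have finite rank. Up to finite rank, every element of $\mathscr D(F)$ is a matrix of real polynomials in $N^*,A^*$ applied to $(\zeta,z,z')$. Thus, up to a finite rank perturbation and finite-dimensional factors, every operator in Definition 1(2) is the direct sum of two matrices. One has entries in $\mathbb R[N^*,A^*]$ and acts between the primal factors. The other has entries in $\mathbb R[N,A]$ and acts between the dual factors. Both have closed range by Lemma 3 and the closed range theorem.

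Next we show that for each $m$ there is $c_m>0$ with
$$\sigma((p,q),y)=\|(q-pN)y\|+\|y-pAy\|\ge c_m\|y\|\qquad\forall y\in H_m,\ p,q\in\mathbb R.\tag{10}$$
This is clear for $p=0$. Otherwise let $b:=q/p$. If $|b|\ge3$, then $\|(q-pN)y\|\ge|p|\|y\|\ge\|pAy\|$, so that $\sigma\ge\|y\|$. If $|b|\le3$, factoring $b^m-N^m$ gives
$$\|p(b^m-N^m)y\|\le m3^{m-1}\|(q-pN)y\|.$$
By (7) it follows that
$$|1-p\lambda_mb^m\omega_m|\,\|y\|\le\|y-pAy\|+\lambda_mm3^{m-1}\|(q-pN)y\|.$$
The distance from $1$ to the line $\mathbb R\omega_m$ is $\sin(1/m)>0$. This proves (10).

Since $N$ and $A$ are block diagonal, $\rho(y)\ge c_m\|y^{(m)}\|$ for all $y=(y^{(m)})_m\in H$. If $y_k\rightharpoonup y$ and $\rho(y_k)\to0$, every component of $y$ therefore vanishes. Lemma 2(2) gives $K_3=\{0\}$.

Finally we show that (10) is not uniform in $m$. Choose $e\in H_m$ with $\|N^me\|=1$. For $b>0$ put
$$y_b:=\sum_{j=0}^mb^jN^{m-j}e,\qquad p:=\frac1{\lambda_mb^m},\qquad q:=pb.$$
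Then $(b-N)y_b=b^{m+1}e$ and $N^my_b=b^mN^me$. Hence
$$(q-pN)y_b=\frac b{\lambda_m}e,\qquad pAy_b=\omega_mN^me.$$
As $b\downarrow0$, we have $y_b\to N^me$ and $\sigma((p,q),y_b)\to|1-\omega_m|\le1/m$.

So there are $\xi_m\in\mathbb R^2$ and unit vectors $y_m$ with $\sigma(\xi_m,y_m)\to0$. Choose $t_m\in(0,1]$ with $t_m\to0$ and $t_m\xi_m\to0$. The zeros $x_m:=(t_m,t_m^2\xi_m,0,0,0)$ satisfy $x_m\to_u0$. By Lemma 2, $\nabla F(x_m)^*$ is injective and
$$\|x_m\|^{-2}\,\nabla F(x_m)^*(y_m,-t_my_m)\to0.$$
Lemma 1(1) and (3) complete the proof. □

## 6 Counterexamples for all remaining orders

**Theorem 3.** *There are quadratic mappings $Q$ and $F$ between separable Hilbert spaces, both with property* (CR), *and a direction $u\ne0$ such that the following hold.*

1. *For $Q$ and the direction $(0,0)$ one has $K_\gamma=\{0\}$ for all $\gamma\ge2$.*
2. *For $F$ and the direction $(u,0)$ one has $K_\gamma=\{0\}$ for all $\gamma\ge3$.*

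*In these directions neither mapping is pseudo-regular or pseudo-subregular of any order.*

Property (CR) will come from the following lemma.

**Lemma 4.** *Let $T_1,\dots,T_r:H\to X$ be operators between Hilbert spaces such that $J(y_1,\dots,y_r):=\sum_jT_jy_j$ is upper semi-Fredholm. Then every operator between finite products of copies of $H$ and $X$, whose entries are zero, multiples of identities or linear combinations of the $T_j$, has closed range.*

*Proof.* Such an operator has the form $(y,x)\mapsto(\alpha y,\beta x+J\Gamma y)$, where $\alpha,\beta,\Gamma$ are scalar matrices and $J$ acts componentwise. Decompose each copy of $X$ as $\operatorname{Im}J\oplus(\operatorname{Im}J)^\perp$. The range is then the orthogonal sum of two subspaces. The first is the range of $\beta$ on copies of $(\operatorname{Im}J)^\perp$. The second is the image, under the upper semi-Fredholm operator $I\times J$, of the range of the scalar matrix $(y,w)\mapsto(\alpha y,\beta w+\Gamma y)$. Both are closed. □

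*Proof of Theorem 3.* Let $H:=\ell^2$ over $\mathbb R$, with basis $(e_k)_{k\ge1}$. Let $\mathscr F$ be the real Hilbert space with orthonormal basis $(\delta_U)$, indexed by the finite subsets $U$ of $\{1,2,\dots\}$. Write $\mathscr F=E\oplus Z$, where $E$ corresponds to even and $Z$ to odd cardinality. The operators
$$c_k\delta_U:=(-1)^{|\{j\in U\mid j<k\}|}\,\delta_{U\triangle\{k\}}$$
are symmetric, anticommute and satisfy $c_k^2=I$. Hence $c(y):=\sum_ky_kc_k$ is defined for $y\in H$, interchanges $E$ and $Z$, and satisfies $\|c(y)x\|=\|y\|\|x\|$. Put
$$a_k:=\frac{\delta_\emptyset+\delta_{\{k+1,k+2\}}}{\sqrt2},\qquad f_k:=c_ka_k=\frac{\delta_{\{k\}}+\delta_{\{k,k+1,k+2\}}}{\sqrt2},\qquad\theta_k:=1-\frac1k.$$
The vectors $f_k$ are orthonormal. Define operators from $E$ to $Z$ by
$$R(y)\xi:=\sum_k\theta_ky_k\langle a_k,\xi\rangle f_k,\qquad b(y):=c(y)|_E-R(y).$$
Since $\|R(y)\|^2\le\sum_k\theta_k^2y_k^2$, both $b(y)$ and $b(y)^*$ are bounded below by
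$$\mu(y):=\|y\|-\Big(\sum_k\theta_k^2y_k^2\Big)^{1/2}.$$
For every $j$ we have $2\|y\|\mu(y)\ge y_j^2/j$. Therefore
$$y^k\rightharpoonup y,\quad\mu(y^k)\to0\quad\Longrightarrow\quad y=0.\tag{11}$$
On the other hand,
$$b(e_k)a_k=f_k/k.\tag{12}$$

*The mapping $Q$.* For $x=\xi+\zeta\in E\oplus Z$ define $Q(x)\in H$ by $\langle y,Q(x)\rangle:=\langle b(y)\xi,\zeta\rangle$. Then
$$D(x)y:=\nabla Q(x)^*y=b(y)\xi+b(y)^*\zeta,\qquad\|D(x)y\|\ge\mu(y)\|x\|.$$
So $D(x)$ is injective for $x\neq0$, and Lemma 1(2) with (11) gives $K_\gamma=\{0\}$ for $\gamma\ge2$. Let $t_k:=1/\log(k+2)$. The points $t_ka_k$ are zeros of $Q$, and by (12)
$$t_k^{1-\gamma}\|D(t_ka_k)e_k\|=t_k^{2-\gamma}/k\to0$$
for every $\gamma$. By Lemma 1, $Q$ is neither pseudo-regular nor pseudo-subregular of any order.

*The mapping $F$.* Use (5) with $B(\xi)y:=b(y)\xi$ and $C(\xi):=\varphi(\xi)I$, where $\varphi(\xi):=\sqrt2\langle\delta_\emptyset,\xi\rangle$. Then
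$$\sigma(\xi,y)\ge\mu(y)\big(|\varphi(\xi)|/\sqrt2+|1-\varphi(\xi)|\big)\ge\mu(y)/\sqrt2.$$
By (11), Lemma 2(2) applies. Since $\varphi(a_k)=1$, we have $\sigma(a_k,e_k)=1/k$. At the zeros $x_k:=(t_k,t_k^2a_k,0,0,0)\to_u0$, Lemma 2(3) gives
$$\|\nabla F(x_k)^*(e_k,-t_ke_k)\|\le t_k^2/k.$$
Again Lemma 1 excludes both properties for every order.

*Property* (CR). We claim that $(y_1,\dots,y_r)\mapsto\sum_jD(x_j)y_j$ is upper semi-Fredholm on $H^r$ whenever $x_1,\dots,x_r\in\mathscr F$ are orthonormal.

Put $\ell(x)y:=c(y)x$, so that $\|\ell(x)\|=\|x\|$. The operator
$$\ell(x)^*\ell(x')-\langle x,x'\rangle I$$
is compact for all $x,x'$. Indeed, for $x=\delta_U$ and $x'=\delta_{U'}$ its $(k,l)$ entry vanishes unless $k\ne l$ and $U\triangle U'=\{k,l\}$, so it has finite rank. The general case follows by bilinearity and continuity.

Let $V$ be the isometry $e_k\mapsto f_k$. The operator $y\mapsto R(y)^*\zeta$ sends $e_k$ to $\theta_k\langle f_k,\zeta\rangle a_k$ and is therefore Hilbert–Schmidt. Moreover $\theta_k\langle a_k,\xi\rangle\to\langle\delta_\emptyset,\xi\rangle/\sqrt2$. Hence
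$$D(x)=\ell(x)-2^{-1/2}\langle\delta_\emptyset,x\rangle V+\text{a compact operator}.$$
Along any weakly null sequence of unit vectors $(y_1,\dots,y_r)$ in $H^r$, we have $\|\sum_j\ell(x_j)y_j\|\to1$. By Bessel's inequality, $\|\sum_j\langle\delta_\emptyset,x_j\rangle Vy_j\|\le1$. Thus
$$\liminf\Big\|\sum_jD(x_j)y_j\Big\|\ge1-2^{-1/2},$$
which proves the claim.

The adjoints of the elements of $\mathscr D(Q)$ are the operators $D(x)$, which depend linearly on $x$. So Lemma 4 and the closed range theorem give (CR) for $Q$.

The domain of $F$ is $\mathbb R\times\mathscr F\times H\times H$. Up to finite rank, the adjoint of an element of $\mathscr D(F)$ acts on each of the two copies of $H$ as
$$y\mapsto(0,D(x)y,\alpha y,\alpha'y)$$
for some $x\in\mathscr F$ and $\alpha,\alpha'\in\mathbb R$. Finitely many such operators lie in the span of some $D(x_1),\dots,D(x_r)$ with orthonormal $x_j$ and the two coordinate embeddings of $H$. The corresponding operator $J$ is upper semi-Fredholm by the claim. Lemma 4 gives (CR) for $F$. □

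Theorems 1 and 3 combine to give the exact range of the conjecture.

**Corollary 1.** *Let $\gamma\ge1$. Consider the assertion that, for every $C^\infty$ mapping between Banach spaces with property* (CR), *the condition $K_\gamma=\{0\}$ implies pseudo-regularity of order $\gamma$.*

1. *It holds for all directions $(u,v)$ with $u\ne0$ if and only if $\gamma<3$.*
2. *It holds for the direction $(0,0)$ if and only if $\gamma<2$.*

**Remark 1.** Adding components with $Y_i=\{0\}$ gives the same thresholds for $\max_i\gamma_i$ in the case of vector orders. We have established the stronger property (CR$^+$) only for the example of order $3$ in Theorem 2. We do not claim it for the mappings of Theorem 3.

## 7 Lower bounds in finite dimensions

Let $F:\mathbb R^n\to\mathbb R^m$ be $C^3$, let $u\ne0$ and put $D:=\nabla F(\bar x)$. By Theorem 1 and [6, Remark 5], pseudo-regularity in direction $(u,Du)$ of an order in $[1,2)$ means $\operatorname{rank}D=m$. For an order in $[2,3)$ it means
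$$\operatorname{rank}\begin{pmatrix}D&0\\\nabla^2F(\bar x)u&D\end{pmatrix}=m+\operatorname{rank}D.$$
Thus below order $3$ the property is decided by linear algebra and depends only on the integer part of the order. We show that both features end at $3$. Recall that $\exists\mathbb R$, the complexity class of the existential theory of the reals, contains NP.

**Theorem 4.** *For quadratic mappings $F:\mathbb R^n\to\mathbb R^m$ with integer coefficients, $F(0)=0$ and $\nabla F(0)e_1=0$, it is $\exists\mathbb R$-hard to distinguish the first of the following cases from the second.*

1. *$F$ is not pseudo-regular of any order in direction $(e_1,0)$.*
2. *$F$ is pseudo-regular of every order $\gamma\ge3$ in direction $(e_1,0)$.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two in $\xi_1,\dots,\xi_r$ have a common zero in the closed unit ball [14, Lemma 3.9]. Homogenize them to quadratic forms with a variable $\xi_0$, and add the form $\xi_0^2-\sum_{i=1}^{r+1}\xi_i^2$. Write the resulting forms as $q_j(\xi,\xi)$ with integer bilinear forms $q_j$. They have a nonzero common zero exactly when the original problem is solvable, and every such zero has $\xi_0\ne0$.

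As in [7, 10], we use $2\times2$ minors to pass to a bilinear system. In (5) take $E=H=\mathbb R^{r+2}$ and
$$B(\xi)y:=\big((\xi_iy_l-\xi_ly_i)_{i<l},\ (q_j(\xi,y))_j\big),\qquad C(\xi):=\xi_0I.$$
This construction takes polynomial time.

Suppose there is a common zero $\xi$ with $\xi_0=1$. Then $\sigma(\xi,\xi)=0$, and Lemmas 2(3) and 1(1) show that $F$ is not pseudo-regular of any order.

Otherwise $B(\xi)y\ne0$ for all nonzero $\xi,y$. By compactness, $\|B(\xi)y\|\ge c\|\xi\|\|y\|$ for some $c\in(0,1]$. Hence
$$\sigma(\xi,y)\ge(c|\xi_0|+|1-\xi_0|)\|y\|\ge c\|y\|.$$
By Lemma 2(1), $F$ is pseudo-regular of order $3$, and so of every larger order. □

**Proposition 1.** *For every rational $\gamma\ge3$ there is a quadratic mapping between finite-dimensional spaces whose orders of pseudo-regularity in direction $(e_1,0)$ form exactly the interval $[\gamma,\infty)$.*

*Proof.* It suffices to find a polynomial matrix $R(t,w)$ such that $\min_{\|y\|=1}\|R(t,w)y\|$ is at least $ct^{\gamma-1}$ for small $t>0$ and $w$, and is $O(t^{\gamma-1})$ along some curve $w=o(t)$. Indeed, if $R$ is affine, Lemma 1(1) applies to $F(t,w,z):=R(t,w)^{\mathsf T}z$. Our matrices will be affine in $w$. To make them affine in $(t,w)$, replace each $t^ly$ by a new vector $y^{(l)}$ and add the rows $y^{(l)}-ty^{(l-1)}$, where $y^{(0)}=y$. Up to polynomial row and column operations with polynomial inverses, the new matrix is $R\oplus I$. Both estimates are therefore preserved.

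For integer $\gamma$ take $R=t^{\gamma-1}$. Otherwise put $\theta:=\gamma-3$ and $k:=\lceil\theta\rceil$, and choose positive integers $p,q$ with $p/(p+q)=\theta/k$. For $y=(y_0,\dots,y_p)$ and $w\in\mathbb R^q$, let $R(t,w)y$ have the components
$$t^2y_i-w_1y_{i+1}\ \ (0\le i<p),\qquad t^2y_p,\qquad w_{j-1}y_0-w_jy_1\ \ (2\le j\le q),\qquad t^kw_qy_0.$$

For the lower estimate write $w=t^2\xi$, let $\|y\|_\infty=1$ and put $\nu:=t^{-2}\|Ry\|_\infty$. Back substitution in the first $p+1$ rows gives
$$1\le(p+1)\max\{1,|\xi_1|\}^p\,\nu.$$
We may therefore assume $\nu\le\frac12$ and $|\xi_1|>2$. Then $|y_i|\le3/(2|\xi_1|)<1$ for $i\ge1$, so $|y_0|=1$. The third group of rows gives $|\xi_j|\ge\frac12|\xi_1||\xi_{j-1}|$ by induction. The last row then gives $\nu\ge2^{1-q}t^k|\xi_1|^q$. Together with $\nu\ge|\xi_1|^{-p}/(p+1)$, this yields $\nu^{p+q}\ge c't^{kp}$, that is, $\nu\ge ct^\theta$.

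For the upper estimate take $\epsilon:=t^{k/(p+q)}$, $\xi_j:=\epsilon^{-j}$ and $y_i:=\epsilon^i$. Then $\nu=t^\theta$, and $w=O(t^{2-(k-\theta)})=o(t)$. □
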